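# Second-order optimality conditions with an index–dimension inequality for problems with locally Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove second-order necessary conditions of Fritz John type for problems with finitely many inequality and equality constraints in a Banach space. The data are only assumed to be locally Lipschitz. Given a sequence of step sizes, we assign to each multiplier an index of Morse type. The multiplier in the second-order inequality can then be taken at a point where, for some $q$, the closure of the set of multipliers of index at most $q$ has local dimension at least $q$. One connected set of such multipliers serves all directions. This strengthens the necessary conditions of Ivanov (2010) for a local minimum and removes their regularity and differentiability assumptions. For $C^2$ data the result implies Arutyunov's index condition and is strictly stronger. A Karush–Kuhn–Tucker form holds when the $\ell_1$ penalty is exact. In finite dimensions we characterize isolated local minimizers of order two, under either an error bound or a second-order expansion with a condition on the abnormal multipliers.

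**Keywords** Nonsmooth optimization · Second-order conditions for optimality · Lagrange multipliers · Morse index · Topological dimension · Isolated local minimizer

## 1 Introduction

A second-order rule of Fritz John type assigns to each critical direction a multiplier whose Lagrangian has nonnegative curvature in that direction. Such a rule can be improved by asking less smoothness of the data, or by shrinking the set from which the multiplier is taken.

The first route was followed by Ivanov [14] for inequality constrained problems with locally Lipschitz data. His primal necessary condition assumes that the active constraints are second-order Hadamard differentiable. The dual one also assumes Clarke regularity and Gâteaux differentiability. Constantin [7] removed the Hadamard differentiability, keeping the other two assumptions in the dual condition. Related conditions with upper second-order derivatives are due to Páles and Zeidan [17] and to Xiao et al. [19]. Recently Liu, Xu and Zhang [15] obtained no-gap conditions for Lipschitz data under second-order directional differentiability, second-order regularity and metric subregularity.

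The second route matters most at abnormal points: if $\lambda$ and $-\lambda$ are both multipliers, then the second-order inequality holds automatically. For smooth problems with $n$ constraints, Arutyunov [2] proved that it suffices to use multipliers for which the Hessian of the Lagrangian is nonnegative on a subspace of codimension at most $n$, contained in the kernel of the constraint gradients. At abnormal points the codimension was lowered by one in [3]. These results rely on the Hessian being a quadratic form.

Here we follow both routes at once. We study the problem

$$\text{Minimize } f_0(x)\ \text{ subject to } x\in X,\quad f_i(x)\le 0\ \ (1\le i\le m),\quad f_i(x)=0\ \ (m<i\le n), \tag{P}$$

where $X$ is an open subset of a real Banach space $\mathbf E$. The problem of [14] is the case $m=n$. We define an index of a multiplier for arbitrary Lipschitz data. Our main result, Theorem 1, says roughly that multipliers of index at most $q$ are needed only where they fill a set of dimension at least $q$. It contains Theorems 1 and 2 of [14] and, for $C^2$ data, Arutyunov's condition. The inequality between index and dimension is sharp (Example 1). It says more than a bound on the index: even for quadratic data it rejects points at which multipliers of Hessian index one satisfy the second-order inequality in every direction (Example 2).

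For $m=n$ the bare second-order inequality is close to those of [7,17]. The new part is the restriction on the multipliers. We do not recover the refinement of [3]. As in [14], stationarity is understood in the sense of Clarke, so our conditions do not replace those based on limiting subdifferentials, such as [9].

Several ideas are borrowed. The index is modelled on the critical groups of Morse theory [5], and the penalized Lagrangian in its definition follows Ioffe [13]. For systems of quadratic forms, the topology of the filtration of multipliers by inertia index was studied by Agrachev and by Agrachev and Lerario (see [1]); that work suggests a link between index and dimension. The construction over cones in Lemma 3 adapts Uspenskij's proof of his selection theorem [18]. Combining a selection with a fixed point argument is standard in topological minimax theory [16].

We now fix the notation. Throughout, $\bar x$ is a point of the feasible set $S$. Inactive constraints are assumed continuous at $\bar x$ and are omitted, and a constant is subtracted from $f_0$. Thus our standing assumption is

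$$F=(f_0,\dots,f_n)\ \text{ is Lipschitz near } \bar x,\qquad F(\bar x)=0 .$$

Let $|\cdot|$ be the Euclidean norm and $e_0,\dots,e_n$ the standard basis of $\mathbf R^{n+1}$. Put

$$K=\mathbf R_-^{m+1}\times\{0\},\qquad K^\circ=\mathbf R_+^{m+1}\times\mathbf R^{n-m},\qquad \Sigma=\{\lambda\in K^\circ \mid |\lambda|=1\},$$

$$\rho(y)=\operatorname{dist}(y,K),\qquad L(x,\lambda)=\langle\lambda,F(x)\rangle .$$

The function $\rho$ is sublinear, and $\langle\xi,y\rangle\le|\xi|\,\rho(y)$ for $\xi\in K^\circ$.

**Definition 1** [6] For a function $f$ that is Lipschitz near $\bar x$, Clarke's derivative and subdifferential are

$$f^0(\bar x,d)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(x+td)-f(x)}{t},\qquad \partial f(\bar x)=\{\xi\in\mathbf E^*\mid \langle\xi,\cdot\rangle\le f^0(\bar x,\cdot)\}.$$

The set of Fritz John multipliers is $\Lambda=\{\lambda\in\Sigma\mid 0\in\partial_xL(\bar x,\lambda)\}$.

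The set $\Lambda$ is compact, because Clarke's derivative of $L(\cdot,\lambda)$ in a fixed direction is Lipschitz in $\lambda$. Each $\lambda\in\Lambda$ satisfies $0\in\sum_i\lambda_i\partial f_i(\bar x)$.

By $\dim$ we mean topological dimension, with $\dim\emptyset=-1$. In particular $\dim\Sigma\le n$. We use the following known results.

**Theorems of dimension theory** [8, Chapter 1] *In a separable metric space:*

(D1) *Dimension is monotone under inclusion, and a countable union of $F_\sigma$ sets of dimension at most $q$ has dimension at most $q$.*

(D2) *A set of dimension at most $q$ is a union of $q+1$ sets of dimension at most $0$.*

(D3) *If $\dim Z\le0$ and a closed set $Y$ lies in an open set $O$, then there is an open set $U$ with $Y\subset U\subset\overline U\subset O$ and $\operatorname{bd}U\cap Z=\emptyset$.*

**Hartman–Stampacchia theorem** [11] *Let $\Pi\subset\mathbf R^{n+1}$ be nonempty, convex and compact, and let $g:\Pi\to\mathbf R^{n+1}$ be continuous. Then some $\mu\in\Pi$ maximizes the linear function $\langle\cdot,g(\mu)\rangle$ over $\Pi$.*

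A *scale* is a sequence $\tau=(t_k)$ of positive numbers tending to $0$.

**Definition 2** For a scale $\tau$ and $d\in\mathbf E$, let $D^2_\tau F(\bar x,d)$ be the set of all limits

$$w=\lim_{k\to\infty}2t_k^{-2}F(\bar x+t_kd_k),\qquad d_k\to d,$$

that belong to $[-\infty,+\infty)^{m+1}\times\mathbf R^{n-m}$. The union of these sets over all scales is denoted by $D^2F(\bar x,d)$. In $\langle\lambda,w\rangle$ we put $0\cdot(-\infty)=0$.

The directions for which this set is nonempty play the role of critical directions. A set-valued second-order derivative of Dini type was used in [10]. Ours is of Hadamard type, like that of [14], but the same sequences are used for all components of $F$.

Let $\mathbb B^q$ be the closed unit ball of $\mathbf R^q$ and $\mathbb S^{q-1}$ its boundary. Thus $\mathbb B^0$ is a point and $\mathbb S^{-1}=\emptyset$.

**Definition 3** Fix a scale $\tau$. A *family* on a compact metric space $P$ is a sequence of continuous maps $d_k:P\to\mathbf E$, defined for large $k$, whose images lie in one compact set. It is a *descent family* for $\lambda\in\Sigma$ if there are $\varepsilon>0$ and $k_0$ such that

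$$L(\bar x+t_kd_k(s),\lambda)+\varepsilon\rho\big(F(\bar x+t_kd_k(s))\big)\le-\varepsilon t_k^2\qquad(s\in P,\ k\ge k_0). \tag{1}$$

If $P$ is a point, we speak of a *descent sequence*. The *index* $\operatorname{ind}_\tau\lambda$ is the least $q\ge0$ such that some descent family for $\lambda$ on $\mathbb S^{q-1}$ does not extend to a descent family for $\lambda$ on $\mathbb B^q$. It is $+\infty$ if there is no such $q$.

Index $0$ means that there is no descent sequence. For an unconstrained quadratic form we get the usual Morse index. More general computations are given in Section 3.

Inequality (1) persists when $\varepsilon$ is decreased. Hence descent families on finitely many closed pieces of $P$ can be glued if they agree on the overlaps. In particular, a descent family on $\mathbb S^{q-1}$ extends to $\mathbb B^q$ if a descent family on a cylinder joins it to one that extends. For a family $(d_k)$ on $\mathbb S^{q-1}$ we denote its radial extension to $\mathbb B^q$ by

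$$\hat d_k(s)=|s|\,d_k(s/|s|),\qquad \hat d_k(0)=0 .$$

**Definition 4** Let $\Lambda_q$ be the closure of $\{\lambda\in\Sigma\mid\operatorname{ind}_\tau\lambda\le q\}$. For $Y\subset\Sigma$ let $\dim_\lambda Y$ be the minimum of $\dim(Y\cap W)$ over the neighbourhoods $W$ of $\lambda$. We call $\lambda\in\Sigma$ *essential* if

$$\dim_\lambda\Lambda_q\ge q\quad\text{for some integer } q\ge0. \tag{2}$$

The set of essential multipliers is denoted by $M_\tau$.

Condition (2) forces $\lambda\in\Lambda_q$ and $q\le n$. For each $q$ it defines a closed set, so $M_\tau$ is compact. Also $\Lambda_0\subset M_\tau$.

**Lemma 1** *Let (1) hold with $\varepsilon\le1$. Then it holds, with $\varepsilon/2$ and the same $k_0$, for all $\mu\in\Sigma$ near $\lambda$.*

*Proof* Put $\delta=\varepsilon/8$. For $\mu\in\Sigma$ near $\lambda$, the vector $\xi=\mu-(1-\delta)\lambda$ lies in $K^\circ$ and $|\xi|\le\varepsilon/4$. With $y=F(\bar x+t_kd_k(s))$ we obtain

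$$\langle\mu,y\rangle+\tfrac\varepsilon2\rho(y)\le(1-\delta)\langle\lambda,y\rangle+\tfrac{3\varepsilon}4\rho(y)\le(1-\delta)\big(\langle\lambda,y\rangle+\varepsilon\rho(y)\big)\le-\tfrac\varepsilon2t_k^2. \qquad\square$$

**Lemma 2** *If $\lambda\in\Sigma\setminus\Lambda$, then $\operatorname{ind}_\tau\lambda=+\infty$. Consequently $\Lambda_q\subset\Lambda$ for all $q$, and $M_\tau\subset\Lambda$.*

*Proof* Since $0\notin\partial_xL(\bar x,\lambda)$, there are $z\in\mathbf E$ and $c>0$ such that $L(x+tz,\lambda)\le L(x,\lambda)-2ct$ for $x$ near $\bar x$ and small $t\ge0$. Let $(d_k)$ be a descent family for $\lambda$ on $\mathbb S^{q-1}$. After decreasing $\varepsilon$, the function $g=L(\cdot,\lambda)+\varepsilon\rho\circ F$ satisfies $g(x+tz)\le g(x)-ct$ for such $x$ and $t$.

By the Lipschitz property, $g(\bar x+t_k\hat d_k(s))\le bt_k$ for some constant $b\ge0$. Put $R=(b+\varepsilon)/c$. Then $\hat d_k+Rz$ is a descent family on $\mathbb B^q$. The descent family $d_k+\theta z$, $0\le\theta\le R$, joins $(d_k)$ to its boundary values. Hence $(d_k)$ extends. The last claims follow because $\Lambda$ is closed. $\square$

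## 2 Conditions for local optimality

**Theorem 1** (Necessary conditions, Fritz John form) *Let $\bar x$ be a local minimizer of (P), let $F$ be Lipschitz near $\bar x$, and let $\tau$ be any scale. Then the set $M_\tau\subset\Lambda$ of essential multipliers is nonempty. Moreover, it has a connected component $\Gamma$ such that*

$$\text{for all } d\in\mathbf E \text{ and } w\in D^2_\tau F(\bar x,d) \text{ there is } \lambda\in\Gamma \text{ with } \langle\lambda,w\rangle\ge0. \tag{3}$$

The proof rests on the following selection lemma, in which optimality is not assumed.

**Lemma 3** *Let $Y\subset\Sigma$ be nonempty and compact, and put $M=M_\tau\cap Y$. Suppose that for each connected component of $M$ there is one sequence that is a descent sequence for all points of that component. (This holds trivially if $M=\emptyset$.) Then for every $r>0$ there is a continuous map $x:Y\to X$ such that*

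$$\|x(\lambda)-\bar x\|<r,\qquad L(x(\lambda),\lambda)<0\qquad(\lambda\in Y).$$

*Proof* Open sets, closures and boundaries are taken in $Y$.

$1^0$) We first split $Y\setminus M$ into sets of dimension at most $0$. Put $\Omega_q=(\Lambda_q\cap Y)\setminus M$ for $0\le q\le n$, and $\Omega_{n+1}=Y\setminus M$. For $q\le n$, each point of $\Omega_q$ has a closed neighbourhood that meets $\Lambda_q$ in a set of dimension at most $q-1$. Countably many of these cover $\Omega_q$, so $\dim\Omega_q\le q-1$ by (D1). The same bound holds for $q=n+1$. In particular $\Omega_0=\emptyset$.

By (D2), for $1\le q\le n+1$ we can write

$$\Omega_q\setminus\Omega_{q-1}=Z_{q,0}\cup\dots\cup Z_{q,q-1},\qquad\dim Z_{q,j}\le0 .$$

Put $Z_j=\bigcup_{q>j}Z_{q,j}$ for $0\le j\le n$. Each set $\Omega_q\setminus\Omega_{q-1}$ is the intersection of an open and a closed set. Therefore $Z_{q,j}=Z_j\cap(\Omega_q\setminus\Omega_{q-1})$ is an $F_\sigma$ set in $Z_j$. Using (D1) we get

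$$\dim Z_j\le0,\qquad \Omega_q\subset Z_0\cup\dots\cup Z_{q-1}. \tag{4}$$

$2^0$) For $j=0,\dots,n$ we construct a finite collection $\mathcal V_j$ of pairwise disjoint nonempty open sets. Let $\mathcal N_j$ be the nerve of the disjoint union of $\mathcal V_0,\dots,\mathcal V_j$. Its vertices are the members of these collections, and a set $\sigma$ of vertices spans a simplex when their intersection $V_\sigma$ is nonempty. A simplex has at most one vertex in each collection, so $\dim\mathcal N_j\le j$. Put $Y_0=Y$, and let $Y_{j+1}$ be the compact set of points not covered by $\mathcal V_0,\dots,\mathcal V_j$.

Together with $\mathcal V_j$ we construct a family on the polyhedron $\mathcal N_j$ so that:

(a) $Y_{j+1}$ does not meet $M\cup Z_0\cup\dots\cup Z_j$;

(b) on each closed simplex $\sigma$ of $\mathcal N_j$ the family is a descent family for every $\lambda\in\overline{V_\sigma}$.

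At each step we shall choose open sets $U_1,\dots,U_l$ covering $Y_j$ and take for $\mathcal V_j$ the nonempty sets among

$$V_a=U_a\setminus(\overline{U_1}\cup\dots\cup\overline{U_{a-1}}).$$

A point of $Y_j$ that lies on no boundary $\operatorname{bd}U_a$ belongs to $V_a$ for the first $U_a$ containing it. Hence

$$Y_{j+1}\subset Y_j\cap(\operatorname{bd}U_1\cup\dots\cup\operatorname{bd}U_l). \tag{5}$$

$2.1^0$) Let $j=0$ and $\lambda\in Y$. If $\lambda\notin M$, then $\lambda\notin\Lambda_0$, and we choose a descent sequence for $\lambda$. If $\lambda\in M$, we choose a sequence that serves the whole component of $\lambda$. By Lemma 1, the set $O$ of points of $Y$ for which the chosen sequence is a descent sequence is open.

In the first case put $M'=\{\lambda\}$. In the second case let $M'\subset O$ be an open and closed subset of $M$ containing $\lambda$. It exists because, in a compact metric space, every neighbourhood of a component contains an open and closed neighbourhood of that component. In both cases $M'$ and $M\setminus M'$ are closed. By (D3) there is an open set $U$ with

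$$M'\subset U\subset\overline U\subset O\setminus(M\setminus M'),\qquad \operatorname{bd}U\cap Z_0=\emptyset .$$

Then $\operatorname{bd}U$ also misses $M$. Cover $Y$ by finitely many such sets $U_a$, and assign to the vertex $V_a$ the sequence chosen for $U_a$. Property (b) holds by construction, and (a) follows from (5).

$2.2^0$) Let $1\le j\le n$ and $\lambda\in Y_j$. By (a) for $j-1$ and by (4), we have $\lambda\notin\Lambda_j$. Thus $\operatorname{ind}_\tau\lambda>j$.

The simplices $\sigma$ of $\mathcal N_{j-1}$ with $\lambda\in\overline{V_\sigma}$ form a subcomplex $\mathcal N(\lambda)$. By (b), our family is a descent family for $\lambda$ on it. The cone over $\mathcal N(\lambda)$, which is a point if $\mathcal N(\lambda)$ is empty, has dimension at most $j$. Since $\operatorname{ind}_\tau\lambda>j$, the family extends to a descent family for $\lambda$ on this cone: first to the apex, then to the remaining simplices in order of increasing dimension.

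By Lemma 1 and (D3), the point $\lambda$ has an open neighbourhood $U$ such that:

- the family on the cone is a descent family for every point of $\overline U$;
- $U$ misses $V_\sigma$ for each simplex $\sigma$ of $\mathcal N_{j-1}$ that is not in $\mathcal N(\lambda)$;
- $\operatorname{bd}U\cap Z_j=\emptyset$.

Cover $Y_j$ by finitely many such sets $U_a$, constructed at points $\lambda^a$. If $Y_j=\emptyset$, take none. A new simplex of $\mathcal N_j$ is either a vertex $V_a$, or is spanned by one vertex $V_a$ and a simplex $\sigma$ of $\mathcal N_{j-1}$ with $V_a\cap V_\sigma\ne\emptyset$. In the latter case $\sigma$ belongs to $\mathcal N(\lambda^a)$.

Identify $V_a$ with the apex of the cone over $\mathcal N(\lambda^a)$, and use the family on that cone for the new simplices containing $V_a$. No simplex contains two new vertices, so these extensions are compatible. They satisfy (b) because $\overline{V_a}\subset\overline{U_a}$. Again (a) follows from (5).

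$3^0$) By (a) and (4), $Y_{n+1}=\emptyset$, so the constructed sets cover $Y$. A subordinate partition of unity defines a continuous map $\alpha:Y\to\mathcal N_n$ such that $\alpha(\lambda)$ lies in a simplex $\sigma$ with $\lambda\in V_\sigma$. Let $(d_k)$ be the family on $\mathcal N_n$. By (b), Lemma 1 and the compactness of the finitely many sets $\overline{V_\sigma}$, for all large $k$ we have

$$L(\bar x+t_kd_k(s),\lambda)<0\quad\text{for all }\sigma,\ s\in\sigma,\ \lambda\in\overline{V_\sigma}.$$

The map $x(\lambda)=\bar x+t_kd_k(\alpha(\lambda))$, with one sufficiently large $k$, has the required properties. $\square$

*Proof of Theorem 1* The inclusion $M_\tau\subset\Lambda$ is Lemma 2. Suppose that no component satisfies (3); this includes the case $M_\tau=\emptyset$. Then for each component $\Gamma$ there are $d$ and $w\in D^2_\tau F(\bar x,d)$ with $\langle\lambda,w\rangle<0$ on $\Gamma$. Let $d_k\to d$ be a sequence defining $w$. The numbers $t_k^{-2}\rho(F(\bar x+t_kd_k))$ are bounded, and

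$$2t_k^{-2}L(\bar x+t_kd_k,\lambda)\to\langle\lambda,w\rangle .$$

Hence $(d_k)$ is a descent sequence for every $\lambda\in\Gamma$.

Choose $r>0$ so that the ball of radius $r$ about $\bar x$ lies in $X$, $F$ is Lipschitz on it, and $f_0\ge0$ at its feasible points. Apply Lemma 3 with $Y=\Sigma$. By compactness, $L(x(\lambda),\lambda)<-\delta$ on $\Sigma$ for some $\delta>0$. Extend $x$ to the convex set $\Pi=\{\mu\in K^\circ\mid|\mu|\le1\}$ by

$$x(\theta\lambda)=\bar x+\theta(x(\lambda)-\bar x)\qquad(\lambda\in\Sigma,\ 0\le\theta\le1),$$

and put $g(\mu)=F(x(\mu))+\delta e_0$.

Let $\mu$ be given by the Hartman–Stampacchia theorem. Since $0\in\Pi$, we have $\langle\mu,g(\mu)\rangle\ge0$. But $\langle\lambda,g(\lambda)\rangle<0$ on $\Sigma$, so $|\mu|<1$. Thus $\mu+\theta\xi\in\Pi$ for every $\xi\in K^\circ$ and small $\theta>0$, which gives $\langle\xi,g(\mu)\rangle\le0$. Therefore $g(\mu)\in K$. This means that $x(\mu)$ is feasible and $f_0(x(\mu))\le-\delta$, contrary to the choice of $r$. $\square$

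Suppose, for instance, that $\dim\Lambda_q<q$ for all $q\ge1$, as happens when $\Lambda$ is totally disconnected. Then Theorem 1 yields a multiplier of index $0$. This single multiplier satisfies $\langle\lambda,w\rangle\ge0$ for all $d$ and all $w\in D^2_\tau F(\bar x,d)$.

Denote the constraint violation by

$$p(x)=\sum_{1\le i\le m}\max\{f_i(x),0\}+\sum_{i>m}|f_i(x)| .$$

**Theorem 2** (Necessary conditions, Karush–Kuhn–Tucker form) *Let $\bar x$ be an unconstrained local minimizer of $f_0+\kappa p$ for some $\kappa>0$, and put $\Sigma_\kappa=\{\lambda\in\Sigma\mid|\lambda_i|\le\kappa\lambda_0,\ i=1,\dots,n\}$. Then for every scale $\tau$ the set $M_\tau\cap\Sigma_\kappa$ is nonempty and has a component $\Gamma$ satisfying (3). All its elements have $\lambda_0>0$.*

*Proof* Otherwise, as in the previous proof, Lemma 3 applies with $Y=\Sigma_\kappa$. Use the Hartman–Stampacchia theorem with

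$$\Pi=\{1\}\times[0,\kappa]^m\times[-\kappa,\kappa]^{n-m},\qquad g(\mu)=F(x(\mu/|\mu|)).$$

At the resulting point $x=x(\mu/|\mu|)$ we get

$$f_0(x)+\kappa p(x)=\max_{\xi\in\Pi}\langle\xi,F(x)\rangle=\langle\mu,F(x)\rangle<0 .$$

Since $x$ can be taken arbitrarily close to $\bar x$, this is a contradiction. $\square$

By exact penalization [6, Proposition 2.4.3], the hypothesis of Theorem 2 holds at every local minimizer of (P) at which, for some $\gamma>0$,

$$\operatorname{dist}(x,S)\le\gamma\,p(x)\quad\text{for all } x \text{ near }\bar x. \tag{6}$$

**Corollary 1** (Primal and dual conditions for inequality constraints) *Let $m=n$ and let $\bar x$ be a local minimizer. Let $f_i^0(\bar x,d)\le0$ for all $i$, and put $J=\{i\mid f_i^0(\bar x,d)=0\}$. Suppose that, for one scale $(t_k)$ and one sequence $d_k\to d$,*

$$\limsup_{k\to\infty}2t_k^{-2}f_i(\bar x+t_kd_k)\le a_i<+\infty\qquad(i\in J).$$

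*Then there is $\lambda\in\Lambda$, essential for a subsequence of $(t_k)$, such that $\lambda_i=0$ for $i\notin J$ and $\sum_{i\in J}\lambda_ia_i\ge0$. In particular, no $z\in\mathbf E$ satisfies $f_i^0(\bar x,z)+a_i<0$ for all $i\in J$.*

*Proof* Pass to a subsequence along which $2t_k^{-2}F(\bar x+t_kd_k)\to w$. Then $w_i\le a_i$ for $i\in J$. For $i\notin J$ we have $\limsup_k t_k^{-1}f_i(\bar x+t_kd_k)\le f_i^0(\bar x,d)<0$, so $w_i=-\infty$. Theorem 1 gives $\lambda$. The last claim follows because $\lambda\in\Lambda$ implies $\sum_i\lambda_if_i^0(\bar x,z)\ge0$ for all $z$. $\square$

Choosing sequences that realize the lower second-order Hadamard derivative of $f_0$, we obtain Theorems 1 and 2 of [14]. The choice $d_k=d$ gives conditions with the upper derivative of [17]. In both cases the dual form needs neither regularity nor Gâteaux differentiability.

## 3 Conditions in terms of second-order derivatives

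We first compute the index when each $\partial f_i(\bar x)$ is a singleton. This covers the regular, Gâteaux differentiable functions of [14]. Then $F$ has a strict derivative $A$ at $\bar x$: the quotient $t^{-1}(F(x+th)-F(x))$ tends to $Ah$ as $x\to\bar x$ and $t\downarrow0$, uniformly for $h$ in compact sets [6, Section 2.2]. In this case $\Lambda=\{\lambda\in\Sigma\mid A^*\lambda=0\}$. Let $C=\{h\mid Ah\in K\}$ be the critical cone.

**Theorem 3** (The index for strictly differentiable data) *Let each $\partial f_i(\bar x)$ be a singleton. Suppose that $2t_k^{-2}(F(\bar x+t_kh)-t_kAh)$ converges to $Q(h)\in\mathbf R^{n+1}$ uniformly on compact subsets of $C$. For $\lambda\in\Lambda$ put*

$$C_\lambda=\{h\in C\mid\langle\lambda,Q(h)\rangle<0\}.$$

*Then $\operatorname{ind}_\tau\lambda$ is the least $q$ such that some continuous map $\mathbb S^{q-1}\to C_\lambda$ has no continuous extension $\mathbb B^q\to C_\lambda$. It is $+\infty$ if there is no such $q$.*

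*Proof* $1^0$) The map $Q$ is continuous on $C$. Write $\mathbf E=\ker A\oplus\mathbf E_1$, and give the finite-dimensional space $\mathbf E_1$ a Euclidean norm. Define $\pi:\mathbf E\to C$ by keeping the component in $\ker A$ and projecting the other component onto $C\cap\mathbf E_1$. Then $\pi$ is continuous and $h-\pi h\in\mathbf E_1$. Hoffman's error bound for linear systems [12] gives $\|h-\pi h\|\le\gamma\rho(Ah)$ with a constant $\gamma$.

Let $h$ range over a compact set, and put $a=\rho(Ah)/t_k$. Strict differentiability gives

$$F(\bar x+t_kh)-F(\bar x+t_k\pi h)=t_kA(h-\pi h)+o(1)\,t_k^2a,$$

and hence, uniformly in $h$,

$$t_k^{-2}F(\bar x+t_kh)=t_k^{-1}Ah+\tfrac12Q(\pi h)+o(1)(1+a).$$

Since $A^*\lambda=0$, it follows that

$$t_k^{-2}L(\bar x+t_kh,\lambda)=\tfrac12\langle\lambda,Q(\pi h)\rangle+o(1)(1+a),\qquad t_k^{-2}\rho(F(\bar x+t_kh))=(1+o(1))a+O(1).$$

In particular (1) forces $a$ to stay bounded. Therefore $(d_k)$ is a descent family for $\lambda$ if and only if there are $b,\delta>0$ such that, for large $k$ and all $s$,

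$$\rho(Ad_k(s))\le bt_k,\qquad\langle\lambda,Q(\pi d_k(s))\rangle\le-\delta. \tag{7}$$

$2^0$) Suppose that a continuous map $\mathbb S^{q-1}\to C_\lambda$ has no extension. By (7) it defines a descent family that does not depend on $k$. If this family had a descent extension to $\mathbb B^q$, then composing one of its maps with $\pi$ would extend the given map inside $C_\lambda$. Hence $\operatorname{ind}_\tau\lambda\le q$.

$3^0$) Suppose that all continuous maps $\mathbb S^{j-1}\to C_\lambda$ with $0\le j\le q$ extend. We show that every descent family $(d_k)$ on $\mathbb S^{q-1}$ extends. For $q=0$ take a point of $C_\lambda$. Let $q\ge1$.

On the segment from $h$ to $\pi h$, the map $\pi$ is constant and $\rho\circ A$ does not exceed $\rho(Ah)$. By (7) we may therefore replace $d_k$ by $\pi d_k$. Then all $d_k$ with large $k$ take values in one compact set $P\subset C_\lambda$.

Choose $r>0$ so that all points of $C$ at distance less than $r$ from $P$ lie in $C_\lambda$. Cover $P$ by finitely many relatively open balls of radius $r$ with centres in $P$, and let $\mathcal N$ be the nerve of this cover. Let $\alpha:P\to\mathcal N$ be given by a subordinate partition of unity. Let $\beta:\mathcal N\to C$ be affine on simplices and send each vertex to the corresponding centre. Then $\beta(\mathcal N)$ and all segments $[h,\beta\alpha(h)]$, $h\in P$, lie in $C_\lambda$.

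By our assumption, the restriction of $\beta$ to the $(q-1)$-skeleton of $\mathcal N$ extends to a map $\bar\beta$ of the cone over that skeleton into $C_\lambda$. The union $P'$ of the above segments and the images of $\beta$ and $\bar\beta$ is a compact subset of $C_\lambda$. Within $P'$, each $d_k$ is homotopic to $\beta\alpha d_k$. By cellular approximation, $\alpha d_k$ is homotopic in $\mathcal N$ to a map into the $(q-1)$-skeleton. Hence $d_k$ is null-homotopic in $P'$ and extends to a map $\mathbb B^q\to P'$. These extensions satisfy (7). $\square$

If $\mathbf E$ is finite-dimensional and $F$ is of class $C^{1,1}$, then by the Arzelà–Ascoli theorem every scale has a subsequence to which Theorem 3 applies. The next example shows that, already for such data, the inequality in (2) cannot be made strict and the value $q=n$ cannot be excluded.

**Example 1** Let $m=n\ge1$, $\mathbf E=\{x\in\mathbf R^{n+1}\mid\sum_jx_j=0\}$, $\bar x=0$ and

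$$f_i(x)=|x|^4-\sum_{j=0}^n\big(\max\{x_j-x_i,0\}\big)^2,\qquad i=0,\dots,n.$$

Since $\max_if_i(x)=|x|^4$, the origin is a strict minimizer. Here $A=0$, $C=\mathbf E$ and $\Lambda=\Sigma$. The complement of $C_\lambda$ is the convex cone

$$D_\lambda=\{h\in\mathbf E\mid h_i=\max\nolimits_jh_j\text{ whenever }\lambda_i>0\}.$$

If all $\lambda_i$ are positive, then $C_\lambda=\mathbf E\setminus\{0\}$, and the index is $n$. Suppose that $\lambda_l=0$, and let $u$ have coordinates $u_l=-n$ and $u_i=1$ for $i\ne l$. Then $u\in D_\lambda$ and $-u\notin D_\lambda$. So $C_\lambda$ is star-shaped about $-u$, and the index is $+\infty$. Thus $\Lambda_q=\emptyset$ for $q<n$, while $\Lambda_n=\Sigma$ has dimension exactly $n$.

We turn to data that need not be regular or differentiable at $\bar x$.

**Theorem 4** (A lower bound for the index) *Let $F(\bar x+h)=G(h)+O(\|h\|^2)$, where $G$ is positively homogeneous of degree one. Let $Z\subset\mathbf E$ be a finite-dimensional subspace, with a Euclidean norm $|\cdot|$, such that $G(h+z)=G(h)$ for all $h\in\mathbf E$ and $z\in Z$. Let $\lambda\in\Sigma$. Suppose that, for some $c,r>0$, the function $z\mapsto L(x+z,\lambda)+c|z|^2$ is concave on $\{z\in Z\mid|z|<r\}$ whenever $\|x-\bar x\|<r$. Then $\operatorname{ind}_\tau\lambda\ge\dim Z$ for every scale $\tau$.*

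*Proof* Let $q<\dim Z$, and let $(d_k)$ satisfy (1) on $\mathbb S^{q-1}$. Put

$$\varphi_k(h)=t_k^{-2}L(\bar x+t_kh,\lambda),\qquad\psi_k(h)=t_k^{-2}\rho(F(\bar x+t_kh)).$$

Below, $k$ is large and $h=\hat d_k(s)$ with $s\in\mathbb B^q$.

$1^0$) On bounded sets, $\varphi_k$ and $\psi_k$ differ by $O(1)$ from $t_k^{-1}\langle\lambda,G\rangle$ and $t_k^{-1}\rho\circ G$. The latter functions are positively homogeneous and invariant under translations from $Z$. Hence there are a constant $b\ge0$ and, for each $R>0$, a constant $b_R$ such that

$$\varphi_k(h)+\varepsilon\psi_k(h)\le b,\qquad|\varphi_k(h+z)-\varphi_k(h)|+|\psi_k(h+z)-\psi_k(h)|\le b_R\quad(z\in Z,\ |z|\le R). \tag{8}$$

The function $z\mapsto\varphi_k(h+z)+c|z|^2$ is concave for $|z|<r/t_k$. So for a unit vector $v\in Z$ and $R\ge1$,

$$\varphi_k(h+Rv)\le\varphi_k(h)+R(b_1+c)-cR^2 .$$

Fix $R$ so large that

$$\varphi_k(h+Rv)\le\varphi_k(h)-b-1\qquad(v\in Z,\ |v|=1). \tag{9}$$

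$2^0$) For each $k$ there is a continuous map $v_k$ of $\mathbb B^q$ into the unit sphere of $Z$ such that

$$\varphi_k(h+\theta v_k(s))\le\varphi_k(h)+\varepsilon/2\qquad(0\le\theta\le R). \tag{10}$$

To see this, mollify $\varphi_k(\hat d_k(s)+z)$ in $z$. We obtain a function $\chi(s,z)$ which, for $|z|\le R$, is concave in $z$, differs from the original function by at most $\varepsilon/8$, and has a jointly continuous gradient in $z$. Put $g(s)=\nabla_z\chi(s,0)$.

There is a nowhere vanishing continuous map $\tilde g:\mathbb B^q\to Z$ with $|g-\tilde g|\le\varepsilon/(4R)$. Indeed, a polynomial approximation of $g$ has an image of measure zero because $q<\dim Z$, and a small translation moves this image off the origin. Put $v_k=-\tilde g/|\tilde g|$. By concavity,

$$\chi(s,\theta v_k(s))\le\chi(s,0)+\theta\langle g(s),v_k(s)\rangle\le\chi(s,0)+\varepsilon/4,$$

which gives (10).

$3^0$) Choose $\varepsilon'\in(0,\varepsilon]$ with $\varepsilon'(b_R+1)\le\min\{1,\varepsilon/2\}$. By (8) and (9), the family $\hat d_k+Rv_k$ on $\mathbb B^q$ satisfies

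$$\varphi_k+\varepsilon'\psi_k\le-1+\varepsilon'b_R\le-\varepsilon' .$$

By (1), (8) and (10), the family $d_k+\theta v_k$ on $\mathbb S^{q-1}\times[0,R]$ satisfies

$$\varphi_k+\varepsilon'\psi_k\le-\varepsilon/2+\varepsilon'b_R\le-\varepsilon' .$$

Their images lie in one compact set because $Z$ is finite-dimensional. Gluing them, we extend $(d_k)$ to $\mathbb B^q$. $\square$

Suppose now that

$$F(\bar x+h)=G(h)+\tfrac12H(h,h)+o(\|h\|^2), \tag{11}$$

where $G$ is positively homogeneous of degree one and $H$ is bounded, symmetric and bilinear. The set

$$T=\{z\in\mathbf E\mid G(h+z)=G(h)\text{ for all }h\}$$

is a linear subspace. Let $\nu(\lambda)$ be the supremum of the dimensions of the finite-dimensional subspaces of $T$ on which $\langle\lambda,H(z,z)\rangle$ is negative definite. Put $\Theta_q=\{\lambda\in\Lambda\mid\nu(\lambda)\le q\}$.

**Theorem 5** (Necessary conditions, Hessian form) *Let (11) hold. Then every essential multiplier $\lambda$, and so every multiplier provided by Theorems 1 and 2, satisfies*

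$$\nu(\lambda)\le q\le\dim_\lambda\Theta_q\quad\text{for some integer }q\ge0. \tag{12}$$

*Proof* The map $G$ is the directional derivative of $F$ at $\bar x$, so it is Lipschitz. Deleting the remainder in (11) changes the left side of (1) by $o(t_k^2)$ and therefore does not change the index. Theorem 4 applies to the resulting map and to every subspace in the definition of $\nu(\lambda)$. Hence $\operatorname{ind}_\tau\lambda\ge\nu(\lambda)$.

Negative definiteness on a finite-dimensional subspace is an open condition in $\lambda$, so $\Theta_q$ is closed. Together with Lemma 2 this gives $\Lambda_q\subset\Theta_q$. Now (2) implies (12). $\square$

Let $F$ be of class $C^2$. Then $G=A$, $T=\ker A$ and $\dim\Lambda\le n-\operatorname{rank}A$. For $d\in C$, the constant sequence $d_k=d$ gives $w_i=H_i(d,d)$ if $(Ad)_i=0$, and $w_i=-\infty$ otherwise. At a local minimizer we thus obtain $\lambda\in\Lambda$ with

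$$\langle\lambda,H(d,d)\rangle\ge0,\qquad\nu(\lambda)+\operatorname{rank}A\le n .$$

The form $\langle\lambda,H\rangle$ is nonnegative on the orthogonal complement in $T$, with respect to this form, of a maximal negative subspace. That complement has codimension at most $n$ in $\mathbf E$. This is Arutyunov's condition [2]. The next example shows that (12) is strictly stronger.

**Example 2** Let $m=0$, $n\ge2$ and $a\ge0$. On the space of points $(u,v,y)\in\mathbf R^{n+1}\times\mathbf R^{n+1}\times\mathbf R$ consider

$$f_i(u,v,y)=u_i^2-v_i^2-a\max\{y,0\},\qquad i=0,\dots,n,$$

with $\bar x=0$. For $a=0$ the data are quadratic. For $a>0$ they are neither regular nor Gâteaux differentiable at $\bar x$.

In both cases $\Lambda=\Sigma$, and $\nu(\lambda)$ is the number of nonzero components of $\lambda$. Hence $\dim\Theta_q\le q-1$ for all $q$, and no multiplier satisfies (12). By Theorems 1 and 5 the origin is not a local minimizer.

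On the other hand, $\pm e_1\in\Lambda$ and $\nu(\pm e_1)=1$. For each $w$, one of these two multipliers satisfies $\langle\lambda,w\rangle\ge0$. So the second-order inequality, even combined with the bound $\nu(\lambda)\le1$, does not reject the origin. In particular, for $a=0$ Arutyunov's condition holds, and it still holds with codimension $n-1$ in place of $n$.

## 4 Conditions for an isolated local minimum of order two

**Definition 5** [4] The point $\bar x$ is an *isolated local minimizer of order two* if, for some $c>0$, it is a local minimizer of the problem $(\mathrm P_c)$ obtained from (P) by replacing $f_0(x)$ with $f_0(x)-c\|x-\bar x\|^2$.

**Theorem 6** (Necessary conditions) *Let $\bar x$ be an isolated local minimizer of order two with constant $c$. Then for every scale $\tau$, every $d\in\mathbf E$ and every $w\in D_\tau^2F(\bar x,d)$ there is $\lambda\in\Lambda$, essential for $(\mathrm P_c)$, such that*

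$$\langle\lambda,w\rangle\ge2c\lambda_0\|d\|^2 .$$

*If the error bound (6) holds, then $\lambda$ can be chosen with $\lambda_0>0$.*

*Proof* The function $\|x-\bar x\|^2$ has zero strict derivative at $\bar x$, so (P) and $(\mathrm P_c)$ have the same set $\Lambda$. Passing to $(\mathrm P_c)$ replaces $w$ by $w-2c\|d\|^2e_0$. Apply Theorem 1 to $(\mathrm P_c)$, or Theorem 2 if (6) holds. $\square$

**Theorem 7** (Necessary and sufficient conditions) *Let $\mathbf E$ be finite-dimensional. Suppose that*

$$\text{for all } d\ne0 \text{ and } w\in D^2F(\bar x,d)\text{ there is }\lambda\in\Lambda\text{ with }\langle\lambda,w\rangle>0. \tag{13}$$

*Then $\bar x$ is an isolated local minimizer of order two. The converse is true under either of the following assumptions:*

(i) *the error bound (6) holds;*

(ii) *the expansion (11) holds, and every $\lambda\in\Lambda$ satisfying (12) has $\lambda_0>0$.*

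*Proof* Sufficiency follows by the usual compactness argument. If $\bar x$ is not an isolated local minimizer of order two, then there are feasible points $x_k\to\bar x$ with $f_0(x_k)<\|x_k-\bar x\|^2/k$. Put $t_k=\|x_k-\bar x\|>0$. Along a subsequence, $(x_k-\bar x)/t_k\to d\ne0$ and $2t_k^{-2}F(x_k)\to w$, where $w_i\in[-\infty,0]$ for $i\le m$ and $w_i=0$ for $i>m$. Then $\langle\lambda,w\rangle\le0$ for all $\lambda\in\Sigma$, contrary to (13).

Under (i) the converse follows from Theorem 6. Assume (ii). All norms on $\mathbf E$ are equivalent, so we may use a Euclidean one. Then $(\mathrm P_c)$ has an expansion (11) with the same $G$, and the quadratic form of a multiplier $\mu$ becomes

$$\langle\mu,H(z,z)\rangle-2c\mu_0\|z\|^2 .$$

Its negative index on $T$ is at least $\nu(\mu)$. Hence the sets $\Theta_q$ of $(\mathrm P_c)$ are contained in those of (P). By Theorem 5, the multiplier given by Theorem 6 satisfies (12) for (P). Therefore $\lambda_0>0$, and (13) follows. $\square$

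Assumption (ii) plays the role that 2-normality has in [2], and it can hold when (6) fails. For example, take the single equality constraint $|u|^2-|v|^2=0$ with $u,v\in\mathbf R^2$, and the objective $|y|$ plus any quadratic form in $(u,v,y)$, where $y\in\mathbf R$. At the origin the abnormal multipliers $\pm e_1$ have $\nu=2>\dim\Sigma$, so (ii) holds. At the points $(u,0,0)$ the distance to $S$ is $|u|/\sqrt2$ while the violation is $|u|^2$, so (6) fails.
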